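\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\T}{^\top}
\newcommand{\va}{\bm{a}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator*{\minimize}{minimize}

\title{Kernel Weights and Block Norms for MKL:\\ A Proof without Biconjugation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple kernel learning (MKL) can be regularized through the kernel weights or through the norms of the blocks of the predictor. Tomioka and Suzuki showed that a concave conjugate turns the first kind of regularizer into the second, and that the gradient of the conjugate determines the optimal weights. Their proof relies on the biconjugation theorem. In this paper, we prove their result from three elementary inequalities, one for each of its assertions. The proof needs no duality theorem, no compactness, and no prior knowledge that an optimal weight exists. It also covers vanishing blocks without a separate argument. Since the derivation of the weight formula does not use convexity, it carries over to empirical Bayesian MKL.
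\end{abstract}

\section{Introduction}
A single data set can often be described in several ways. A recording has a waveform, a spectrum, and a transcript, and which of them matters depends on whether we want to identify the speaker or the topic. Multiple kernel learning (MKL) assigns a kernel $k_m$ to each description and learns the nonnegative weights in the combination $\sum_{m=1}^M d_mk_m$ from the data \citep{Lan04}.

In this paper, we revisit the relation between penalizing these weights and penalizing the norms of the corresponding components of the predictor. Special cases go back to \citet{BLJ04} and \citet{MP05}. The main theorem of \citet[Theorem~1]{TS10} treats a general convex monotone penalty on the weights. It identifies the block-norm penalty as a concave conjugate and expresses the optimal weights through its gradient.

The original proof is brief because it quotes the fact that a concave function is the conjugate of its conjugate. This is the Fenchel--Moreau theorem \citep[Theorem~12.2]{Roc70}, whose standard proof uses separating hyperplanes. It requires a closedness assumption that is absent from the statement about MKL. Conjugacy is also the basis of the accounts by \citet{ST09}, \citet[Theorem~1]{PP21}, and \citet[Section~2.2]{LJB21}. See \citet{GR92} for a scalar precursor and \citet{BJMO12} for a survey. For a linear penalty on a suitable convex set, \citet[Proposition~2.1]{MMP13} establish existence, uniqueness, and continuity of the optimal weight along with the gradient formula, provided that no block vanishes.

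The ideas closest to ours come from outside kernel learning. The envelope argument \citep[Theorem~1]{MS02} shows that an optimizer, if there is one, determines the derivative of the optimal value at an interior parameter. The use of approximate optimizers in this argument goes back to \citet{Smu40} and \citet{AR69}. We claim neither idea as new. What we add is a convenient place to apply them: a $t^2$-optimal weight after all squared block norms have been increased by $t$. Such a weight always exists, and the shift leaves room to perturb every block in both directions.

Our first contribution is the resulting self-contained proof of the theorem. The second is the observation that this proof of the reduction and of the weight formula works under weaker hypotheses, which \citet{TS10} list as a goal for further work.

Section~\ref{sec:mkl} sets up the two formulations and proves the theorem, followed by a corollary and the converse. Section~\ref{sec:bayes} treats regularizers outside the original hypotheses, and Section~\ref{sec:conclusion} concludes. The proof of Theorem~\ref{thm:forward} uses nothing that comes after it.

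\section{Two formulations of MKL and their connection}
\label{sec:mkl}
We first fix the notation and then pass from each formulation to the other. Inequalities, squares, and reciprocals of vectors are taken coordinatewise. We write $\R_+=[0,\infty)$, $\one=(1,\ldots,1)\T$, and $\ve_m$ for the $m$th unit vector.

\subsection{Fixed kernel weights}
Let $\calH_m$ be the reproducing kernel Hilbert space of $k_m$. Given training pairs $(\xi_i,\tau_i)$ and a real-valued loss $\ell$, the empirical loss of $f=(f_1,\ldots,f_M)\in\calH_1\times\cdots\times\calH_M$ with bias $b\in\R$ is
\[
 L(f,b)=\sum_{i=1}^N\ell\Bigl(\tau_i,\sum_{m=1}^Mf_m(\xi_i)+b\Bigr).
\]
We collect the squared block norms in $\vx(f)=(\|f_m\|_{\calH_m}^2)_{m=1}^M$. Learning with the fixed kernel $\sum_md_mk_m$ amounts to penalizing $L$ by $\sum_mx_m(f)/d_m$ \citep[Section~6]{Aro50}. As usual, $0/0=0$ and $x/0=+\infty$ for $x>0$. With this convention, $d\mapsto x/d$ is convex on $\R_+$ for every $x\ge0$.

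\subsection{Regularizing the kernel weights}
For a regularizer $h:\R_+^M\to\R\cup\{+\infty\}$ and a constant $C>0$, the kernel-weight formulation is
\begin{equation}
\label{eq:weight}
 \minimize_{f,\;b,\;\vd\in\R_+^M}\quad L(f,b)+\frac C2J(\vx(f),\vd),
 \qquad\text{where}\quad
 J(\vx,\vd)=\sum_{m=1}^M\frac{x_m}{d_m}+h(\vd).
\end{equation}
We call $\vd$ an \emph{optimal weight at $\vx$} if it minimizes $J(\vx,\cdot)$ over $\R_+^M$. We call $h$ \emph{nondecreasing} if $\vd\le\vd'$ implies $h(\vd)\le h(\vd')$.

\subsection{Regularizing the block norms}
As in \citet{TS10}, a block-norm regularizer is a real-valued function $g:\R_+^M\to\R$, and the block-norm formulation is
\begin{equation}
\label{eq:block}
 \minimize_{f,\;b}\quad L(f,b)+Cg(\vx(f)).
\end{equation}
Differentiability of $g$ at $\vx$ means that $g(\vz)=g(\vx)+\nabla g(\vx)\T(\vz-\vx)+o(\|\vz-\vx\|)$ as $\vz\to\vx$ within $\R_+^M$. The point $\vx$ may have zero coordinates.

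\subsection{Passing between the two formulations}
Given $h$, let $\tilde h(\vy)=-h(1/\vy)$ for $\vy>0$, extended by $-\infty$ elsewhere, and let $g$ be half of its concave conjugate:
\begin{equation}
\label{eq:g}
 2g(\vx)=\inf_{\vy\in\R_+^M}\bigl(\vx\T\vy-\tilde h(\vy)\bigr)=\inf_{\vd>0}J(\vx,\vd).
\end{equation}
The second equality is the substitution $\vd=1/\vy$. For $h$ bounded below, $g$ is real-valued, as \eqref{eq:block} requires, exactly when $h(\va)<\infty$ for some $\va>0$. We fix such an $\va$. Appendix~\ref{sec:app} shows that these conventions lose no generality.

\begin{theorem}[\citealp{TS10}]
\label{thm:forward}
Let $h$ be convex and nondecreasing with $h(0)=0$.
\begin{enumerate}
\item[(a)] The function $\tilde h$ is concave.
\item[(b)] For every $\vx\in\R_+^M$, we have $\inf_{\vd\in\R_+^M}J(\vx,\vd)=2g(\vx)$. Hence eliminating $\vd$ from \eqref{eq:weight} gives \eqref{eq:block}.
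\item[(c)] If $g$ is differentiable at $\vx\in\R_+^M$, the optimal weight at $\vx$ is given by
\[
 d_m^*=\Bigl(2\frac{\partial g(\vx)}{\partial x_m}\Bigr)^{-1}\in(0,\infty]\qquad(m=1,\ldots,M).
\]
More precisely, every optimal weight agrees with $\vd^*$ wherever $x_m>0$, and there are weights $\vd^t\to\vd^*$ with $J(\vx,\vd^t)\to2g(\vx)$. In particular, $\vd^*$ attains the minimum if it is finite and $h$ is lower semicontinuous there.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\vy,\vy'>0$ and $0<\theta<1$. A harmonic mean is at most the arithmetic mean, so
\[
 h\Bigl(\frac1{\theta\vy+(1-\theta)\vy'}\Bigr)
 \le h\Bigl(\frac\theta\vy+\frac{1-\theta}{\vy'}\Bigr)
 \le\theta h(1/\vy)+(1-\theta)h(1/\vy').
\]

(b) By \eqref{eq:g}, we only need $2g(\vx)\le J(\vx,\vd)$ for all $\vd\ge0$. Since $J(\vx,\cdot)$ is convex, this follows by letting $t\downarrow0$ in
\[
 2g(\vx)\le J\bigl(\vx,(1-t)\vd+t\va\bigr)\le(1-t)J(\vx,\vd)+tJ(\vx,\va).
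\]

(c) Suppose that $0<t\le z_m$ and $J(\vz,\vd)\le2g(\vz)+t^2$. Then $d_m>0$, and since $J$ is affine in $z_m$, part (b) gives, for both signs,
\begin{equation}
\label{eq:key}
 2g(\vz\pm t\ve_m)\le J(\vz,\vd)\pm\frac t{d_m}\le2g(\vz)+t^2\pm\frac t{d_m}.
\end{equation}
For $\vz=\vx$ or $\vz=\vx+t\one$, differentiability at $\vx$ gives $2g(\vz\pm t\ve_m)-2g(\vz)=\pm t/d_m^*+o(t)$. Thus \eqref{eq:key} says that $1/d_m=1/d_m^*+o(1)$ as $t\downarrow0$.

Taking $\vz=\vx$ and $\vd$ optimal, we get $d_m=d_m^*$ whenever $x_m>0$. Taking $\vz=\vx+t\one$ and any $\vd^t$ within $t^2$ of the infimum at $\vz$, we get $\vd^t\to\vd^*$ in every coordinate, while
\[
 2g(\vx)\le J(\vx,\vd^t)\le J(\vx+t\one,\vd^t)\le2g(\vx+t\one)+t^2\longrightarrow2g(\vx).
\]
If $\vd^*$ is finite and $h$ is lower semicontinuous there, the limit yields $J(\vx,\vd^*)\le2g(\vx)$.
\end{proof}

Note that by (b), the two problems have the same optimal value, and $(f,b,\vd)$ solves \eqref{eq:weight} if and only if $(f,b)$ solves \eqref{eq:block} and $\vd$ is an optimal weight at $\vx(f)$.

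Table~\ref{tab:compare} compares the two proofs. Part (a) is the composition argument of the original paper, and the line segment in (b) is a standard device \citep[Section~7]{Roc70}. The main saving is in (c), where inequality \eqref{eq:key} takes the place of the biconjugation theorem.

\begin{table}[tb]
\centering
\caption{Ingredients of the two proofs of Theorem~\ref{thm:forward}.}
\label{tab:compare}
\smallskip
\begin{tabular}{l|p{0.42\textwidth}|p{0.27\textwidth}}
Assertion & \citet{TS10} & This paper\\
\hline\hline
Concavity & composition rule & the same\\
\hline
Reduction & case distinction between an attained infimum and $y_m=+\infty$ & one convexity inequality\\
\hline
Weight formula & Fenchel--Moreau theorem, then a first-order condition valid for $x_m>0$ & inequality \eqref{eq:key}, on all of $\R_+^M$
\end{tabular}
\end{table}

The original statement speaks of the optimal weight without discussing existence or uniqueness. The conditions for attainment in (c) are necessary as well as sufficient. Indeed, if $\vd^*$ is a minimizer, then it is finite and $J(\vx,\cdot)$ is lower semicontinuous at it. So is $h$, because $J(\vx,\cdot)$ is the sum of $h$ and a function that is continuous at $\vd^*>0$. Each of the exceptions allowed by (c) does occur.

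\begin{example}[Sharpness of the weight formula]
Let $M=1$, and let $I_A$ be $0$ on $A$ and $+\infty$ elsewhere. For $h=I_{[0,1]}$, we have $g(x)=x/2$ and $d^*=1$, but every $d\in[0,1]$ is optimal at $x=0$. For $h=I_{[0,1)}$, we have the same $g$ and $d^*$, and no weight is optimal at $x>0$. For $h=0$, we have $g=0$ and $d^*=\infty$, and again no weight is optimal at $x>0$.
\end{example}

Sparsity-inducing regularizers such as $g(\vx)=\sum_m\sqrt{x_m}$ are not differentiable where a block vanishes. The next corollary covers them by removing the differentiability assumption altogether.

\begin{corollary}[Sparse solutions]
\label{cor:sparse}
Let $h$ be as in Theorem~\ref{thm:forward} and lower semicontinuous, and let $\vx\in\R_+^M$. Then $\partial g(\vx)/\partial x_m$ exists whenever $x_m>0$. The weight with $d_m=(2\,\partial g(\vx)/\partial x_m)^{-1}$ for $x_m>0$ and $d_m=0$ for $x_m=0$ is optimal at $\vx$, provided that it is finite.
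\end{corollary}
\begin{proof}
Setting $d_m=0$ wherever $x_m=0$ does not increase $J$. This settles $\vx=0$. Otherwise we delete those coordinates, which restricts both $h$ and, by (b), $g$ to a face of the orthant. By (c), it remains to show that $g$ is differentiable at every $\vx=\vs^2$ with $\vs>0$.

The function $W(\vs)=\inf_{\vd>0}J(\vs^2,\vd)=2g(\vs^2)$ is convex on $\R^M$, being a partial infimum of a jointly convex function. Since $h\ge0$, we have $1/d_m\le J(\vs^2,\vd)/s_m^2$, and so for every $\vd>0$,
\[
 \frac{W(\vs+t\ve_m)+W(\vs-t\ve_m)}2\le J(\vs^2,\vd)+\frac{t^2}{d_m}\le\Bigl(1+\frac{t^2}{s_m^2}\Bigr)J(\vs^2,\vd).
\]
Taking the infimum over $\vd$ shows that the left-hand side lies between $W(\vs)$ and $W(\vs)+O(t^2)$. Hence the left and right partial derivatives of $W$ at $\vs$ agree. A finite convex function whose partial derivatives all exist at a point is differentiable there \citep[Theorem~25.2]{Roc70}.
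\end{proof}

\citet{TS10} also state a converse, again through biconjugation. For completeness, we derive it from the same shift by $t\one$ and a standard smoothing. We make explicit that $g$ is nondecreasing, which is necessary because $J$ is nondecreasing in $\vx$.

\begin{theorem}[Converse of Theorem~\ref{thm:forward}]
Let $g:\R_+^M\to\R$ be concave and nondecreasing, with concave conjugate $g^*$, and define
\[
 h(\vd)=-2g^*\bigl(1/(2\vd)\bigr):=\sup_{\vz\in\R_+^M}\Bigl(2g(\vz)-\sum_{m=1}^M\frac{z_m}{d_m}\Bigr)\qquad(\vd\in\R_+^M).
\]
Then $\inf_{\vd\in\R_+^M}J(\vx,\vd)=2g(\vx)$ for every $\vx\in\R_+^M$.
\end{theorem}
\begin{proof}
Choosing $\vz=\vx$ gives $J(\vx,\vd)\ge2g(\vx)$. For the reverse inequality, set $d_m=0$ wherever $x_m=0$, which forces $z_m=0$ in the supremum. This settles $\vx=0$ and otherwise lets us assume $\vx>0$. Take a smooth probability density $\rho$ supported in $(0,1)^M$, and for $t>0$ let
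\[
 V_t(\vz)=t\one\T\vz+\int2g(\vz+t\vu)\rho(\vu)\,\mathrm{d}\vu.
\]
This function is concave and at least $2g$ on $\R_+^M$. It is smooth near $\vx$, with $\nabla V_t(\vx)\ge t\one$. For $\vd=1/\nabla V_t(\vx)$, the concave function $V_t(\vz)-\sum_mz_m/d_m$ is stationary, hence maximal, at $\vz=\vx$. Therefore
\[
 J(\vx,\vd)\le V_t(\vx)\le t\one\T\vx+2g(\vx+t\one).
\]
The right-hand side tends to $2g(\vx)$ as $t\downarrow0$, since a finite concave function is continuous on the open orthant.
\end{proof}

\section{Empirical Bayesian and other regularizers}
\label{sec:bayes}
The proof of Theorem~\ref{thm:forward} never uses (a) to obtain (b) or (c). Those two parts therefore hold more generally.

\begin{corollary}[Relaxed hypotheses]
\label{cor:relaxed}
Let $h$ be bounded below and finite at some $\va>0$. If $h$ is either convex, or real-valued and continuous, then parts (b) and (c) of Theorem~\ref{thm:forward} hold.
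\end{corollary}
\begin{proof}
For convex $h$, the proof of (b) is unchanged. For continuous $h$, let $t\downarrow0$ in $2g(\vx)\le J(\vx,\vd+t\one)\le\sum_mx_m/d_m+h(\vd+t\one)$. The proof of (c) uses only (b) and the finiteness of $g$.
\end{proof}

\begin{example}[Empirical Bayesian MKL]
For Gram matrices $\bm K_m$ and noise variance $\sigma^2>0$, the marginal likelihood leads to
\[
 h(\vd)=\log\det\Bigl(\sigma^2\bm I_N+\sum_{m=1}^Md_m\bm K_m\Bigr).
\]
\citet[Section~3]{TS10} treat this regularizer separately because it is not convex. It is continuous and at least $N\log\sigma^2$, so Corollary~\ref{cor:relaxed} applies. Writing $d_m=e^{\eta_m}$ in \eqref{eq:g} recovers their expression for $g$.
\end{example}

\begin{example}[Wedge penalty]
Let $h(\vd)=\sum_md_m$ if $d_1\ge\cdots\ge d_M$, and $h(\vd)=+\infty$ otherwise \citep{MMP13}. For $M\ge2$ this function is not nondecreasing, since $h(\ve_M)=+\infty>h(\one)$. It is convex, so Corollary~\ref{cor:relaxed} applies.
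\end{example}

\begin{example}[Capped penalty]
Let $M=1$ and $h(d)=\min(d,1)$. Then $2g(x)=\min(2\sqrt x,1)$, and Corollary~\ref{cor:relaxed} gives the optimal weight $\sqrt x$ for $0<x<1/4$. The identity $\tilde h(y)=\inf_{x\ge0}(xy-2g(x))$, on which the original proof rests, is false here: at $y=1$ its two sides are $-1$ and $-3/4$. Thus inequality \eqref{eq:key} works even where biconjugation fails.
\end{example}

\section{Conclusion}
\label{sec:conclusion}
We have proved the correspondence of \citet{TS10} between kernel-weight and block-norm regularization directly from the definitions. The weight formula is a consequence of the objective being affine in the squared block norms, and it does not require recovering $\tilde h$ from its conjugate. The same argument determines exactly when the formula gives a minimizer, and it extends to nonmonotone and nonconvex regularizers, including the one used in empirical Bayesian MKL.

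\appendix
\section{Other readings of Equation~\eqref{eq:g} at the boundary}
\label{sec:app}
The original statement leaves $\tilde h(\vy)$ undefined when some $y_m=0$, and its proof also admits $y_m=+\infty$. We check that Theorem~\ref{thm:forward} covers these readings. Throughout, $h$ is convex and nondecreasing with $h(0)=0$.

\paragraph{Zero coordinates of $\vy$.}
Instead of assigning $-\infty$, one can extend $h$ to vectors with infinite entries by $h(\vd)=\sup\{h(\vc):\vc\in\R_+^M,\ \vc\le\vd\}$. Replacing the zeros of $\vy$ by $t>0$ then increases $\vx\T\vy+h(1/\vy)$ by at most $t\one\T\vx$. Hence $g$ is unchanged, and so are (b) and (c).

For (a), let $\vy,\vy'\ge0$ and $0<\theta<1$, and take any $\vc\in\R_+^M$ with $\vc\le1/(\theta\vy+(1-\theta)\vy')$. Let $\vd$ and $\vd'$ be $1/\vy$ and $1/\vy'$ with their infinite entries replaced by a sufficiently large number. Then $\vc\le\theta\vd+(1-\theta)\vd'$, so $h(\vc)\le\theta h(1/\vy)+(1-\theta)h(1/\vy')$. Taking the supremum over $\vc$ proves (a).

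\paragraph{Infinite coordinates of $\vy$.}
Admitting $y_m=+\infty$, with $0\cdot\infty=0$, replaces $\vd>0$ by $\vd\ge0$ in \eqref{eq:g}. The proof of (a) is unchanged. If $h$ is finite at some $\va>0$, part (b) says that $g$ is unchanged too.

Suppose finally that $h$ is infinite at every positive vector. Then \eqref{eq:g} gives $g\equiv+\infty$ although $J(0,0)=0$, so the reduction can hold only if $y_m=+\infty$ is admitted. With that reading, (b) holds by definition. Part (c) is vacuous, because $g$ is infinite on the open orthant and hence nowhere differentiable.

\end{document}
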